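# Vicarious Bayes Learning with 2λ Features and its Application to HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixture models, hidden Markov models and neural networks are singular, and their Bayes generalization error is governed by the learning coefficient $\lambda$. A feature map is called vicarious when it preserves the asymptotic form of this error. Existing bounds on the number of features count dimensions. The present paper shows, for analytic models on general data spaces, that the critical number is $2\lambda$. Almost every map with $r>2\lambda$ features is vicarious, however many parameters the model has. For $r<2\lambda$, the coefficient falls to exactly $r/2$ unless the map separates the true distribution from all others. For $r>4\lambda$, one map serves all true distributions whose coefficient is at most $\lambda$, and the factor 4 is optimal. Above $2\lambda$, the posterior computed from the features converges in the original space at the rate $n^{-1/2}$, and the posterior of the raw data can be sampled to any fixed accuracy with a bounded number of evaluations of the original likelihood. For hidden Markov models, a number of features linear in the number of fitted states is enough, although the number of parameters is quadratic.

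**Keywords:** Bayes Learning, Feature Map, Learning Coefficient, Singular Model

## 1 Introduction

Mixture models, hidden Markov models (HMMs) and neural networks are often chosen larger than the source of the data. The true distribution then lies at a singularity of the model. Watanabe [14, 15] showed that the Bayes generalization error behaves as $\lambda/n$, where $n$ is the sample size and $\lambda$ is the *learning coefficient*, or real log canonical threshold. For a regular model $2\lambda$ is the number $d$ of parameters. For a singular model it can be far smaller.

Yamazaki [19] asked which part of the data this learning actually uses. He called a feature map *vicarious* if it preserves the asymptotic error, and proposed to learn in the feature space and use the result in the original one. He gave a sufficient condition in terms of the Kullback divergences of the two spaces. For truncated HMM sequences he also derived a necessary length, by requiring at least $d$ equations. Two questions remained. How small can a vicarious feature space be? What does it deliver in the original space?

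Related results elsewhere also count dimensions. About $2d$ generic measurements identify an analytic model. This goes back to Sontag [13] and has been extended to neural moments [2], random features of dynamic models [17] and inverse problems [1]. If only prior-almost every signal must be recovered, the dimension of the prior takes the place of $2d$ [18, 3]. Singular true distributions form a null set of the prior, so those results do not cover them. Marin et al. [12] describe Bayes factors of summary statistics through an effective dimension in the summary space, which enters their theory as an assumption.

A simple example shows that dimension is the wrong count. Let $x=(i,j)$ with $i=\pm1$ and $1\le j\le D$, where $D\ge2$. Let $p(x|w)=(1+i\,w_0w_j)/(2D)$, with the uniform prior on $[-1/2,1/2]^{D+1}$, and let the true distribution be uniform. The Kullback divergence is comparable to $w_0^2(w_1^2+\dots+w_D^2)$, so $\lambda=1/2$. Now map the data to three symbols. The divergence becomes comparable to $w_0^2(z_1^2+z_2^2)$, where $z_1,z_2$ are linear forms in $w_1,\dots,w_D$. If they are independent, the asymptotic error is unchanged. Two free probabilities are therefore enough for a $D$-dimensional family. For large $D$ many wrong distributions have the true feature probabilities, but they carry too little prior mass to matter.

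The present paper proves that this is a general law with threshold $2\lambda$ (Theorem 1). The threshold becomes $4\lambda$ when one map must serve all true distributions (Theorem 2). Theorems 3 and 4 show how the learning returns to the original space.

The proofs build on known ideas. The normal form is Watanabe's [15], used here in families. The transversality step is a real counterpart of the Bertini theorems for complex log canonical thresholds [11]. In a finite data space, the bound $\lambda_\Phi\ge\min(\lambda,r/2)$ for a fixed true distribution can also be obtained by the Marstrand-type projection argument of Hunt and Kaloshin [10], which we use in Section 4. To our knowledge, the exact law, its simultaneous version and their consequences for the posterior are new.

Section 2 fixes the setting. Section 3 states the main results, and Section 4 applies them to HMMs. Discussions and the conclusion follow in Sections 5 and 6. The longer proofs are in the Appendix.

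## 2 The Bayes Learning and the Learning Coefficient

The data $X^n=\{X_1,\dots,X_n\}$ are drawn independently from a density $q$ on a $\sigma$-finite measure space with a countably generated $\sigma$-field. The model is $p_w(x)=p(x|w)$, the prior is $\varphi$, and the likelihood is $L(w,X^n)=\prod_ip_w(X_i)$. With the posterior $\pi(dw)\propto L(w,X^n)\varphi(w)dw$, the generalization error is

$$G(n)=E\left[\int q(x)\ln\frac{q(x)}{\int p_w(x)\pi(dw)}dx\right].\tag{1}$$

We write $\|\cdot\|$ for the $L^1$ norm, $\langle g,f\rangle=\int gf\,dx$, and $v(w)=p_w-q$. The prior mass of a set $B$ is $\varphi(B)$. The letters $c,C$ denote positive constants independent of $n$, and $A\asymp B$ means $cB\le A\le CB$. A map into a Banach space is *analytic* if it is locally a norm-convergent power series. We assume the following throughout.

**(A1)** The map $w\mapsto p_w\in L^1$ is analytic and nonconstant on a connected open set $U\subset\mathbb R^d$. The parameter set $W\subset U$ is compact. It is the closure of a nonempty set $W^\circ=\{\zeta_1>0,\dots,\zeta_J>0\}$, where the $\zeta_j$ are analytic on $U$. Each $p_w$ with $w\in W$ is a probability density. The prior density satisfies $\varphi\asymp\prod_j\zeta_j^{\beta_j}$ on $W^\circ$ for some real $\beta_j$.

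Positive continuous priors and Dirichlet priors are included. If $q=p_w$ for some $w\in W$, we call $q$ *realizable*. There are then $\lambda>0$ and an integer $m\ge1$ such that

$$V(\varepsilon):=\varphi\{\|v\|\le\varepsilon\}\asymp\varepsilon^{2\lambda}\big(\ln(1/\varepsilon)\big)^{m-1}\qquad(\varepsilon\to0),\tag{3a}$$

by Lemmas 2 and 3 in the Appendix. In particular,

$$V(t\varepsilon)\le Ct^{2\lambda}V(\varepsilon)\qquad(t\ge1,\ \varepsilon>0).\tag{3b}$$

If $q$ is not realizable, we put $(\lambda,m)=(\infty,1)$. The next condition connects this pair with the Kullback divergence $H(w)=\int q\ln(q/p_w)dx$. It is assumed only where stated.

**(A2)** $q$ is realizable, and whenever $w\in W$ and $\|v(w)\|$ is sufficiently small,

$$H(w)+\int\frac{(p_w-q)^2}{q}dx\le C\|v(w)\|^2.\tag{4}$$

By Pinsker's inequality, (A2) gives $\varphi\{H\le\varepsilon^2\}\asymp V(\varepsilon)$. Thus $\lambda$ and $m$ are the usual learning coefficient and multiplicity. Under the conditions of [14, 15], they give $G(n)=\lambda/n+o(1/n)$ and $\sum_{k<n}G(k)=\lambda\ln n-(m-1)\ln\ln n+O(1)$.

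Condition (A2) holds for every realizable $q>0$ on a finite data space. It also holds for realizable $q$, on all of $W$, if there is a density $\mu$ such that $p_w\ge c\mu$ on $W$ and $w\mapsto p_w/\mu$ is analytic in $L^2(\mu)$; see the remark after Lemma 2. This covers Gaussian location mixtures with bounded means. It also covers regression networks with analytic activations, bounded inputs and Gaussian noise of fixed variance. In both cases $\mu$ is built from a Gaussian of slightly smaller variance.

## 3 The Size of a Vicarious Feature Space

### 3.1 Mapping to a Finite Feature Space

A *map with $r$ features* sends $x$ to a symbol $y\in\{0,1,\dots,r\}$ with probability $\Phi(y|x)\ge c>0$. It is a deterministic map of $x$ and an independent random number, and adding that number to the data does not change $G(n)$. Put

$$p_\Phi(y|w)=\langle\Phi(y|\cdot),p_w\rangle,\quad q_\Phi(y)=\langle\Phi(y|\cdot),q\rangle,\quad \Delta(w)=\big(p_\Phi(y|w)-q_\Phi(y)\big)_{y=1}^r.\tag{5}$$

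The likelihood $L_\Phi(w,Y^n)$ and the posterior $\pi_\Phi$ of the mapped data $Y^n$ depend only on $n$ and $r$ counts. Since all probabilities are bounded below, the Kullback divergence $H_\Phi$ in the feature space satisfies

$$H_\Phi(w)\asymp|\Delta(w)|^2,\qquad|\Delta(w)|\le\|v(w)\|.\tag{6}$$

The volume $V_\Phi(\varepsilon)=\varphi\{|\Delta|\le\varepsilon\}$ defines a pair $(\lambda_\Phi,m_\Phi)$ as in Eq (3a), with $(0,1)$ if $\Delta\equiv0$. Eq (6) gives $V_\Phi\ge V$, which is the monotonicity $\lambda_\Phi\le\lambda$ of [19].

**Definition 1 (Vicarious Map [19])** *The map $\Phi$ is vicarious at $q$ if $(\lambda_\Phi,m_\Phi)=(\lambda,m)$.*

Functions $g_1,\dots,g_r$ with $|g_j|\le1/2$ define the map

$$\Phi(j|x)=\frac{1+g_j(x)}{2r}\quad(1\le j\le r),\qquad\Phi(0|x)=1-\sum_{j=1}^r\Phi(j|x).\tag{7}$$

Then $\Delta(w)=\Theta v(w)$, where $\Theta:L^1\to\mathbb R^r$ is the operator $\Theta f=(\langle g_j,f\rangle/(2r))_j$.

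Fix functions $\psi_1,\psi_2,\dots$ with $\sum_l\|\psi_l\|_\infty\le1/2$ such that no nonzero $f\in L^1$ satisfies $\langle\psi_l,f\rangle=0$ for all $l$. Scaled indicators of a countable generating algebra are an example. The *random map* is Eq (7) with

$$g_j=\sum_l\theta_{jl}\psi_l,\qquad\theta_{jl}\ \text{independent and uniform on }[-1,1].\tag{8}$$

Its law depends on neither the model, the prior nor $q$. "Almost every $\Phi$" refers to this law. The map is drawn once and is kept for all $n$.

### 3.2 The Critical Number of Features

Call $w\in W$ an *alias* if $\Delta(w)=0$ and $p_w\ne q$. Let $\kappa$ be the largest dimension, over $w\in U$, of the span of $v(w),\partial_1v(w),\dots,\partial_dv(w)$.

**Theorem 1** *Fix a density $q$ and $r\ge1$. The following holds for almost every $\Phi$.*

1. *If there is no alias, then $|\Delta|\asymp\|v\|$ on $W$, and $\Phi$ is vicarious.*
2. *If there is an alias, then*

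$$(\lambda_\Phi,m_\Phi)=\begin{cases}(\lambda,m)&r>2\lambda,\\(\lambda,m)\text{ or }(\lambda,m+1)&r=2\lambda,\\(r/2,1)&r<2\lambda.\end{cases}\tag{9}$$

*Moreover, an alias exists with positive probability if and only if $r<\kappa$.*

The proof is in the Appendix.

Thus $r>2\lambda$ is always sufficient, and $r<\min(2\lambda,\kappa)$ fails with positive probability. Suppose that $q$ is realizable, $W$ is convex, $\varphi\ge c$, and $w\mapsto p_w$ has rank $d$ somewhere. Then $V(\varepsilon)\ge c\varepsilon^d$, so $2\lambda\le d\le\kappa$ and the threshold is exactly $2\lambda$.

In the following class, which contains the example of Section 1, no design improves on the coefficient of the random map.

**Proposition 1** *Let $w=(w',w'')$ range over a product $W'\times W''$, with $0$ interior to $W'$ and $\varphi\ge c$. Suppose that $v(w)$ is linear in $w'$. Then every map with $r$ features has $\lambda_\Phi\le\min(\lambda,r/2)$, and almost every map attains equality.*

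**Proof:** For each $w''$, the map $w'\mapsto\Delta$ is linear, has rank at most $r$, and has uniformly bounded norm. Hence $V_\Phi(\varepsilon)\ge c\varepsilon^r$ for small $\varepsilon$. Theorem 1 gives the equality. **(End of Proof)**

The exceptional maps in Theorem 1 depend on $q$. The next theorem removes this dependence, so that $q$ may even be chosen after the map.

**Theorem 2** *For almost every $\Phi$ with $r$ features, the following holds simultaneously for all realizable $q$:*

1. *$\lambda_\Phi(q)=\lambda(q)$ if $r\ge4\lambda(q)$;*
2. *$\Phi$ is vicarious at $q$ if $r>4\lambda(q)$.*

*The first bound is sharp. For every $d$ there is a model with $\lambda\equiv d/2$ such that, for $r=2d-1$, with positive probability some realizable $q$ has $\lambda_\Phi(q)<\lambda(q)$.*

The proof is in the Appendix. It rests on the fact that a family of distributions with coefficient $\lambda$ has dimension at most $2\lambda$.

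### 3.3 Returning to the Original Space

When $2\lambda<r<\kappa$, the features may fail to identify $q$ even with infinitely many data. The posterior still finds it.

**Theorem 3** *Let $q$ be realizable. The following holds for almost every $\Phi$.*

1. *If $r>2\lambda$, then for all $n\ge1$ and $t\ge1$,*

$$E\,\pi_\Phi\{\|p_w-q\|>t/\sqrt n\}\le C\,t^{-(r-2\lambda)}(1+\ln t)^r.\tag{10}$$

2. *If $r>2\lambda+2$, then $E\int\|p_w-q\|^2\pi_\Phi(dw)=O(1/n)$. If Eq (4) also holds on all of $W$, the error in Eq (1) remains $O(1/n)$ when $\pi$ is replaced by $\pi_\Phi$.*
3. *If there is an alias, there is $\delta>0$ such that, for all large $n$,*

$$E\,\pi_\Phi\{\|p_w-q\|>\delta\}\ge c\,n^{-r/2}/V_\Phi(n^{-1/2}).\tag{11}$$

The proof is in the Appendix.

By Eq (9), the third part shows that neither threshold can be lowered in the presence of an alias. For $r<2\lambda$ the posterior is inconsistent, and for $r<2\lambda+2$ its mean squared distance from $q$ is not $O(1/n)$.

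The constants in Theorem 3 may be worse than those of the raw data. This loss can be removed by importance resampling. Draw $w_1,\dots,w_N$ independently from $\pi_\Phi$, and select one with probability proportional to $L(w_i,X^n)/L_\Phi(w_i,Y^n)$, or arbitrarily if all these weights vanish. Let $\pi^{(N)}$ be the law of the selected parameter, given $X^n$ and $Y^n$. The procedure evaluates the original likelihood $N$ times.

**Theorem 4** *Assume (A2), and let $\Phi$ be any map with finitely many features. Put*

$$R_n=n^{\lambda-\lambda_\Phi}(\ln n)^{m_\Phi-m}.\tag{12}$$

*The expected total variation distance between $\pi^{(N_n)}$ and $\pi$ tends to $0$ if $N_n/R_n\to\infty$, and to $1$ if $N_n/R_n\to0$. In particular, $\Phi$ is vicarious if and only if every fixed accuracy is reached, for all large $n$, with $N$ independent of $n$.*

The proof is in the Appendix. Cutoffs of this kind for general importance sampling were studied by Chatterjee and Diaconis [7]. Here the cutoff is located by the learning coefficients, which gives a necessary and sufficient condition for Definition 1.

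Model selection was one purpose of the vicarious learning. The number of features it needs depends only on the best candidate.

**Corollary 1** *Consider finitely many models, at least one of which realizes $q$. Let $\lambda_*$ be their smallest coefficient, and let $r>2\lambda_*$. For almost every $\Phi$, with probability tending to one, the marginal likelihood of $Y^n$ is maximized by a model that realizes $q$, has coefficient $\lambda_*$, and has the largest multiplicity among such models.*

**Proof:** By Theorem 1, a model with $2\lambda<r$ keeps its pair $(\lambda,m)$. Every other model, realizable or not, has $\lambda_\Phi\ge r/2>\lambda_*$. By Eq (20) below, the marginal likelihood divided by $\prod_iq_\Phi(Y_i)$ has order $V_\Phi(n^{-1/2})$ in probability, or is exponentially small if $\Delta$ has no zero. **(End of Proof)**

## 4 An Application to HMMs

### 4.1 Model Setting

We take the setting of [19]. Each datum is a sequence $x\in\{1,\dots,M+1\}^{L_0}$. The learning model has $K+1$ hidden states, the true model has $K_0+1\le K+1$, and both start from the first state. Hence $d=(K+1)(K+M)$. We assume that the prior is bounded above and away from zero, and that the true output probabilities are positive. Then (A1) and (A2) hold.

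Set the transition and output probabilities of the first $K_0+1$ states to their true values, with no transitions to the other states. This fixes $(K_0+1)(K+M)$ coordinates and gives $p_w=q$ for all values of the remaining ones. Since $w\mapsto p_w$ is Lipschitz, we obtain an elementary bound of the kind studied in [20]:

$$2\lambda\le D_0:=(K_0+1)(K+M).\tag{13}$$

### 4.2 Product Features

The features in Eq (8) may be expensive to integrate against an HMM. We therefore use

$$g_j(x)=\frac12\prod_{t=1}^{L_0}s_{jt}(x_t),\tag{14}$$

where all values $s_{jt}(y)$ are independent and uniform on $[-1,1]$. Each $\langle g_j,p_w\rangle$ is computed by one pass of the forward algorithm. The feature likelihood thus costs $O(rL_0d)$ operations, independently of $n$.

**Theorem 5** *Let $r>2\lambda$; for example, $r=(K_0+1)(K+M)+1$. For every $L_0$, the map given by Eqs (7) and (14) is vicarious with probability one. For every $\alpha<r-2\lambda$, the left side of Eq (10), averaged over the map, is at most $C_\alpha t^{-\alpha}$.*

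**Proof:** Choose $\tau\in(0,1)$ with $\tau r>2\lambda$. Regard a nonzero function $f$ of $x$ as a tensor, and let $f^{(t)}$ be its contraction with $s_{j1},\dots,s_{jt}$. Given $f^{(t-1)}$, choose a fiber $z$ in the $t$th direction that contains an entry of largest modulus. Then $\|f^{(t)}\|_\infty\ge|\langle s_{jt},z\rangle|$, and the conditional density of $\langle s_{jt},z\rangle/\|z\|_\infty$ is at most $1/2$. Hence

$$E\big[\|f^{(t)}\|_\infty^{-\tau}\,\big|\,f^{(t-1)}\big]\le(1-\tau)^{-1}\|f^{(t-1)}\|_\infty^{-\tau}.$$

Iteration and Markov's inequality give $P(|\langle g_j,f\rangle|\le\eta\|f\|)\le C\eta^\tau$. The $r$ features are independent. Summing over the shells $2^i\delta<\|v\|\le2^{i+1}\delta$ and using Eq (3b), we obtain

$$E\,\varphi\{|\Delta|\le\varepsilon,\ \|v\|>\delta\}\le C\sum_{i\ge0}\Big(\frac{\varepsilon}{2^i\delta}\Big)^{\tau r}V(2^{i+1}\delta)\le C\Big(\frac\varepsilon\delta\Big)^{\tau r}V(\delta).\tag{15}$$

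With $\delta=\varepsilon$, this gives $EV_\Phi(\varepsilon)\le CV(\varepsilon)$. By Fatou's lemma, $\liminf_{\varepsilon\to0}V_\Phi/V<\infty$ almost surely. Both volumes have the form of Eq (3a) and $V_\Phi\ge V$, so their pairs agree.

For the last assertion, repeat the proof of Eq (10) with Eq (15) in place of Eq (22), and take $\tau$ close to $1$. All other constants in that proof are uniform over maps of the form (7). **(End of Proof)**

For a one-state source, $K+M+2$ symbols are enough, while $d=(K+1)(K+M)$. The requirement of $d$ equations, used for truncation in [19], therefore does not extend to general feature maps. By Theorem 2, one map of the form (8) with $2D_0+1$ features serves all sources with at most $K_0+1$ states.

## 5 Discussions

The coefficient $\lambda$ depends on the unknown $q$, but Theorem 1 gives a criterion that refers only to the feature space. For almost every map, $\lambda_\Phi<r/2$ implies that $\Phi$ is vicarious. Conversely, this inequality holds as soon as $r>2\lambda$. Every known upper bound on a learning coefficient also becomes a sufficient number of features, as Eq (13) illustrates.

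The results suggest a division of the computation. One pass through the data produces $r$ counts, and the parameter space is explored with these counts alone. The raw data are then needed for a bounded number of likelihood evaluations. If $r<2\lambda$ and there is an alias, the resampling needs on the order of $n^{\lambda-r/2}(\ln n)^{1-m}$ evaluations instead.

The theory has limits. The constants depend on the model and the map, and may be large, for example when $L_0$ is large. We do not bound the cost of sampling from $\pi_\Phi$. The maps are randomized, so the theorems do not determine the shortest truncation of an HMM sequence. Finally, the alias-free case of Theorem 1 cannot be omitted. If $v(w)=|w|^2f$ for a fixed $f\neq0$, with a uniform prior on a ball around the origin, then $2\lambda=d/2$ but one feature is enough.

## 6 Conclusion

We determined the learning coefficient of an analytic model under a generic finite feature map. The critical number of features is $2\lambda$ for a given true distribution, and $4\lambda$ for all of them at once. Above $2\lambda$, learning in the feature space recovers the true distribution, and after resampling it recovers the Bayes posterior of the raw data. The learning coefficient thus measures the amount of data description that the Bayes learning needs, as well as its error.

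## Appendix

We use two published theorems.

*Resolution of singularities* [9, 5]. Let $F\not\equiv0$ be analytic on a connected real analytic manifold. Every compact set has a neighborhood $\Omega$ and a proper analytic map $g:\mathcal M\to\Omega$ from a manifold, such that $g$ is an isomorphism over $\{F\ne0\}$. Near each point of $\mathcal M$ there are coordinates in which $F\circ g$ and the Jacobian of $g$ are monomials times nonvanishing functions. By unique factorization, the same holds for every analytic factor of $F$.

*Uniformization* [4, Theorem 0.1]. A compact subanalytic set of dimension $e$ is a finite union of analytic images of compact connected analytic manifolds of dimension at most $e$.

### Preliminary Lemmas

Noetherianity has been used in [19, 6] to reduce infinitely many equations to finitely many. We need a version with a norm bound.

**Lemma 1** *Let $v$ be an analytic map from an analytic manifold into a Banach space $B$. For every compact set there are $\ell_1,\dots,\ell_\nu\in B^*$ such that $f=(\ell_i\circ v)_i$ satisfies $\|v\|\asymp|f|$ near that set.*

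**Proof:** By compactness it is enough to work near one point $z_0$. The ring of analytic germs at $z_0$ is Noetherian. Hence finitely many germs $f_i=\ell_i\circ v$ generate an ideal containing every $\ell\circ v$ with $\ell\in B^*$. For large integers $j$, the closed, convex, symmetric sets

$$\{\ell\in B^*:|\ell(v(z))|\le j|f(z)|\ \text{ whenever }|z-z_0|<1/j\}$$

therefore cover $B^*$. By Baire's theorem, one of them contains a ball around $0$. The Hahn–Banach theorem then gives $\|v\|\le C|f|$ near $z_0$. The reverse bound is immediate. **(End of Proof)**

**Lemma 2** *Let $S$ be a compact connected analytic manifold of dimension $e\ge0$, and let $s\mapsto q_s\in L^1$ be analytic. There is a compact subanalytic set $S_1\subset S$ of dimension less than $e$, empty if $e=0$, with the following property.*

*Every point outside $S_1$ has a neighborhood $S_0$ and finitely many charts $(\gamma,a,k,h)$. Here $\gamma$ and $a$ are analytic near $[0,2]^d\times\overline{S_0}$, with values in $U$ and $L^1\setminus\{0\}$, respectively, and $k\in\mathbb Z_{\ge0}^d$, $h\in(-1,\infty)^d$. For all $s\in S_0$,*

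$$p_{\gamma(u,s)}-q_s=u^ka(u,s).\tag{16}$$

*The sets $\gamma([0,2]^d,s)$ lie in $W$, and the sets $\gamma([0,1]^d,s)$ cover $W$. Uniformly in $s\in S_0$ and Borel $B\subset W$,*

$$c\sum_{\rm charts}\int_{[0,2]^d}1_B(\gamma(u,s))u^hdu\le\varphi(B)\le C\sum_{\rm charts}\int_{[0,1]^d}1_B(\gamma(u,s))u^hdu.\tag{17}$$

**Proof:** Apply Lemma 1 to $p_w-q_s$ near $W\times S$, and resolve $F=|f|^2\prod_j\zeta_j$. Cover the compact set $g^{-1}(W\times S)$ by the interiors of finitely many closed coordinate cubes in which the monomial forms hold. In each cube, restrict the $S$-component of $g$ to each coordinate subspace, including the whole space. Let $S_1$ be the set of all critical values so obtained. It is compact and subanalytic. It is null by Sard's theorem, so its dimension is less than $e$.

Let $s_0\notin S_1$ and $z\in g^{-1}(W\times\{s_0\})$. The coordinates that vanish at $z$, together with the $e$ coordinates of $s$, have independent differentials at $z$. Complete them to a system $(u,s)$ with $u\in\mathbb R^d$ and $u(z)=0$. Then $g(u,s)=(\gamma(u,s),s)$. The functions $|f|^2\circ g$, $\zeta_j\circ\gamma$ and $\det(\partial\gamma/\partial u)$ are monomials in $u$ times nonvanishing functions.

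The first of these functions is nonnegative, so its monomial is a square $u^{2k}$. Hence $\|p_\gamma-q_s\|\asymp|u^k|$. If $k_i>0$, the power series $p_\gamma-q_s$ vanishes on $u_i=0$ and is divisible by $u_i$. Repeating the division gives Eq (16) with $\|a\|\asymp1$.

Rescale $u$ so that these formulas hold near $[-2,2]^d$. Since $g$ is proper, finitely many boxes $(-1,1)^d\times S_0$ cover $g^{-1}(W\times S_0)$ when $S_0$ is a small ball around $s_0$. Each $\zeta_j\circ\gamma$ has a constant sign on each open orthant of a box. Keep the orthants on which all these signs are positive, and reflect them to the positive orthant. These are the charts.

For fixed $s$, the map $\gamma$ is injective on each open orthant. The images of the open unit cubes cover $W^\circ$ up to a null set, so the images of the closed ones cover $W$. Finally, $(\varphi\circ\gamma)|\det(\partial\gamma/\partial u)|\asymp u^h$, where $h_i>-1$ because $\varphi$ is integrable. A change of variables gives Eq (17). **(End of Proof)**

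*Remark.* The proof applies to any analytic map into a Banach space that is not identically zero. In particular it applies to $\Delta$. Applied in $L^2(\mu)$, it shows that $\|v/\mu\|_{L^2(\mu)}$ and $\|v\|$ are both comparable to $u^k$ in each chart. If $p_w\ge c\mu$ on $W$, then $H(w)\le\int v^2/p_w\,dx$ and $\int v^2/q\,dx$ are at most $C\|v/\mu\|^2_{L^2(\mu)}$. This proves the sufficient condition for (A2) stated in Section 2.

**Lemma 3** *Let $t_1,\dots,t_l\in[0,1]$ be independent, with $P(t_i\le x)=x^{\rho_i}$ for rates $\rho_i>0$. If the smallest rate $\rho$ occurs $j$ times, then $P(t_1\cdots t_l\le\varepsilon)\asymp\varepsilon^\rho(\ln(1/\varepsilon))^{j-1}$ as $\varepsilon\to0$.*

**Proof:** The variables $-\ln t_i$ are exponential. Those of rate $\rho$ sum to a gamma variable, whose tail at $x\geq 0$ is comparable to $(1+x)^{j-1}e^{-\rho x}$. The sum $Y\ge0$ of the others satisfies $Ee^{\rho Y}<\infty$, so adding it changes the tail by a bounded factor. **(End of Proof)**

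In a chart, the variable $u_i^{k_i}$ with $k_i>0$ has rate $(h_i+1)/k_i$. Lemmas 2 and 3 therefore give Eq (3a), uniformly for $s\in S_0$. The number $2\lambda$ is the smallest rate over all charts, and $m$ is the largest number of times that it occurs in one chart.

**Lemma 4** *Fix a chart, and put $b=\Theta a$. For almost every $\Phi$ and every $I\subset\{1,\dots,d\}$, the restriction of $b$ to $\{(u,s):u_i=0\text{ for }i\in I\}$ has rank $r$ at each of its zeros.*

**Proof:** Since $a\ne0$, the open sets $\{\langle\psi_l,a\rangle\ne0\}$ cover the domain. On the $l$th set,

$$b=\frac{\langle\psi_l,a\rangle}{2r}\,\big(\theta_{\cdot l}-\Gamma(u,s)\big),$$

where the analytic map $\Gamma$ depends only on the other columns of $(\theta_{jl})$. The assertion holds on this set if $\theta_{\cdot l}\in\mathbb R^r$ is a regular value of each restriction of $\Gamma$. By the theorems of Sard and Fubini, this has probability one. **(End of Proof)**

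**Lemma 5** *Let $\mathcal E\subset L^1$ be finite dimensional and $A:\mathcal E\to\mathbb R^r$ linear. There is a bounded operator $\Theta_0$ on $L^1$, equal on $\mathcal E$ to a positive multiple of $A$, such that $\Theta$ lies in every operator-norm neighborhood of $\Theta_0$ with positive probability.*

**Proof:** Finitely many $\psi_l$ span the dual of $\mathcal E$. A small multiple of $A$ is therefore given by an array $(\theta_{jl})$ with finitely many nonzero entries, all in $(-1,1)$. Since $\sum_l\|\psi_l\|_\infty<\infty$, closeness in finitely many entries ensures any prescribed closeness in norm. **(End of Proof)**

### Proof of Theorem 1

Use Lemma 2 with $S$ a point, and take a map for which Lemma 4 holds in every chart. In a chart we have $\|v\|\asymp u^k$ and $\Delta=u^kb(u)$. For $u^0\in[0,1]^d$, let $I=\{i:u^0_i=0\}$. Near $u^0$, only the factors indexed by $I$ affect the orders of $u^k$ and $u^h$. There are two cases.

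(a) If $b(u^0)\ne0$, then $|\Delta|\asymp\|v\|$ near $u^0$.

(b) If $b(u^0)=0$, Lemma 4 shows that $(u_i)_{i\in I}$ and $b_1,\dots,b_r$ form part of a coordinate system. Take a small product neighborhood in this system. On its part with $u_i\ge0$,

$$|\Delta|\asymp|b|\prod_{i\in I}u_i^{k_i},$$

and the measure is comparable to $\prod_{i\in I}u_i^{h_i}$ times Lebesgue measure. Thus $|b|$ contributes one more independent variable, of rate $r$, to Lemma 3.

Finitely many such neighborhoods cover the cubes $[0,1]^d$. By Eq (17), $V_\Phi$ is comparable to the sum of their contributions.

An alias gives a point of type (b). Conversely, near a point of type (b) we can keep $b=0$ and make all $u_i$ positive, which gives an alias. If there is no alias, only (a) occurs, and part 1 follows.

Suppose that there is an alias. Then $V_\Phi(\varepsilon)\ge c\varepsilon^r$, and always $V_\Phi\ge V$. Each contribution has at most one additional rate $r$. Its other rates are at least $2\lambda$, and at most $m$ of them equal $2\lambda$. Lemma 3 now gives all three cases of Eq (9).

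The same coordinates give a bound that we use later. For realizable $q$,

$$\varphi\{\|v\|\le\delta,\ |\Delta|\le\eta\|v\|\}\le C\eta^rV(\delta)\qquad(\eta,\delta>0).\tag{18}$$

Only small $\eta$ needs proof. In case (a) the set is then null. In case (b) it lies, up to a null set, in $\{\prod_{i\in I}u_i^{k_i}\le C\delta,\ |b|\le C\eta\}$. The two conditions concern different coordinates, so Eqs (17) and (3b) give Eq (18).

It remains to find when aliases occur. If there is one, choose a zero of $b$ with all $u_i>0$. There $d(u^kb)=u^kdb$ has rank $r$. At the corresponding $w$, the operator $\Theta$ maps the span of the $\partial_iv(w)$ onto $\mathbb R^r$ and annihilates $v(w)\ne0$. Hence $\kappa\ge r+1$.

Conversely, let $r<\kappa$. By analyticity, there is $w_0\in W^\circ$ at which $v(w_0)\ne0$ and the span $\mathcal E$ defining $\kappa$ has dimension $\kappa$. Choose a surjection $A:\mathcal E\to\mathbb R^r$ with $Av(w_0)=0$, and take $\Theta_0$ from Lemma 5. Then $\Theta_0v$ vanishes at $w_0$ and has rank $r$ there. By the implicit function theorem, every nearby $\Theta$ has an alias near $w_0$. **(End of Proof)**

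### Proof of Theorem 2

Lemma 1, applied to $p_w-p_{w'}$, gives an analytic $f:U\to\mathbb R^\nu$ with $\|p_w-p_{w'}\|\asymp|f(w)-f(w')|$ on $W\times W$. By uniformization of $W$, it is enough to treat a family $q_s=p_{\sigma(s)}$, where $S$ is a compact connected analytic manifold and $\sigma:S\to W$ is analytic. We use induction on $e=\dim S$. Let $e'$ be the largest rank of $f\circ\sigma$.

First suppose that $e'<e$. The points of rank less than $e'$ form a compact analytic set of dimension less than $e$. Near every other point, the constant rank theorem gives a compact analytic cube of dimension $e'$ on which $f\circ\sigma$ takes all its nearby values. Since $f$ determines the distribution, uniformization shows that our family is covered by countably many families of smaller dimension. The induction hypothesis applies to them.

Now suppose that $e'=e$, which includes the initial case $e=0$. Apply Lemma 2. The set $S_1$ is handled by uniformization and induction. Its complement is covered by countably many sets $S_0$, so we fix one. On $S_0$ the pair $(\lambda,m)$ is constant, and for small $\varepsilon$,

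$$\varphi\{\|p_w-q_s\|\le\varepsilon\}\ge c\varepsilon^{2\lambda}\qquad\text{uniformly in }s\in S_0.$$

The map $f\circ\sigma$ is an immersion somewhere in $S_0$. Hence there are at least $c\varepsilon^{-e}$ points of $S_0$ whose distributions are pairwise more than $2\varepsilon$ apart. The corresponding parameter sets are disjoint and have total mass at most one. Letting $\varepsilon\to0$ gives $e\le2\lambda$.

Assume $r\ge4\lambda$, and put $r'=r-e\ge2\lambda$. Take a map for which Lemma 4 holds in all charts over $S_0$. This is one event of probability one, common to all $s\in S_0$.

Fix any such $s$, a zero $u^0\in[0,1]^d$ of $b(\cdot,s)$, and $I=\{i:u_i^0=0\}$. On $\{u_i=0,\ i\in I\}$, the map $b$ has rank $r$ in the variables $(u,s)$. It therefore has rank at least $r'$ in $u$ alone. Some $r'$ components $b'$ of $b$, together with $(u_i)_{i\in I}$, form part of a coordinate system in $u$, and

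$$|\Delta|\ge c\,|b'|\prod_{i\in I}u_i^{k_i}.$$

The upper bound on $V_\Phi$ in the proof of Theorem 1 thus holds with the additional rate $r'$ in place of $r$. Since $r'\ge2\lambda$, we obtain $\lambda_\Phi=\lambda$. If $r>4\lambda$, then $r'>2\lambda$, and also $m_\Phi=m$.

For sharpness, take a sufficiently large finite data space and

$$p_w=q_0+\sum_iw_if_i+\sum_{i\le j}w_iw_jf_{ij}.$$

Here $q_0$ is uniform, and the $f_i,f_{ij}$ are linearly independent functions, each with sum zero. Let the prior be uniform on a small ball around $0$. Then $\|p_w-p_{w'}\|\asymp|w-w'|$, so $\lambda\equiv d/2$.

By Lemma 5, with positive probability $w\mapsto\Theta(p_w-q_0)$ is $C^2$-close to a multiple of Whitney's map [16],

$$(w_2,\dots,w_d;\ w_1^2,\ w_1w_2,\dots,w_1w_d)\in\mathbb R^{2d-1}.$$

The differential of the first $d-1$ components then has a one-dimensional kernel, spanned by a vector field $C^1$-close to $\partial_1$. The derivative of the last $d$ components along this field is $C^1$-close to a multiple of $(2w_1,w_2,\dots,w_d)$. It therefore vanishes at some interior point $w^*$.

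Take $q=p_{w^*}$. On a box around $w^*$ with side $\sqrt\varepsilon$ along the kernel and sides $\varepsilon$ across it, we have $|\Delta|\le C\varepsilon$. Hence $\lambda_\Phi\le d/2-1/4$. **(End of Proof)**

### Proof of Theorem 3

We begin with estimates valid for any map with finitely many features. Put $\varepsilon=n^{-1/2}$ and

$$\ell_\Phi(w)=\sum_i\ln\frac{p_\Phi(Y_i|w)}{q_\Phi(Y_i)},\qquad Z_\Phi=\int e^{\ell_\Phi}\varphi\,dw.$$

Let $n_y$ be the count of the symbol $y$, and let $\xi=\sqrt n\,|(n_y/n-q_\Phi(y))_{y=1}^r|$. All probabilities are bounded below, so

$$|\ell_\Phi+nH_\Phi|=\Big|\sum_{y=0}^r(n_y-nq_\Phi(y))\ln\frac{p_\Phi(y|w)}{q_\Phi(y)}\Big|\le C\xi\sqrt n\,|\Delta|.\tag{19}$$

On the event $\{\xi\le T\}$, Eqs (6) and (19) give

$$-C_T-Cn|\Delta|^2\le\ell_\Phi\le C_T-cn|\Delta|^2,\qquad Z_\Phi\asymp V_\Phi(\varepsilon).\tag{20}$$

The last relation has constants depending on $T$, and holds when $\Delta$ has a zero in $W$. It follows by summing over the shells $(j-1)\varepsilon\le|\Delta|<j\varepsilon$ and using Eq (3b) for $V_\Phi$.

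Let $P_w$ be the law of the data under $p_w$. For $T\ge1$, Hoeffding's inequality gives

$$P(\xi>T)\le Ce^{-cT^2},\qquad P_w(\xi\le T)\le Ce^{-cn|\Delta(w)|^2/T^2}.\tag{21}$$

The second bound is trivial if $\sqrt n|\Delta|<2T$. Otherwise, $\xi\le T$ forces the frequencies to deviate from their $P_w$-mean by at least $|\Delta|/2$.

*Part 1.* Let $r>2\lambda$. Apply Eq (18) on the shells $2^i\delta<\|v\|\le2^{i+1}\delta$ and sum, using Eq (3b). For all $\varepsilon',\delta>0$,

$$\varphi\{|\Delta|\le\varepsilon',\ \|v\|>\delta\}\le C(\varepsilon'/\delta)^rV(\delta).\tag{22}$$

We now follow the testing method for posterior convergence [8]. On $\{\xi\le T\}$, Eq (19) gives $\ell_\Phi\ge-C$ on $\{\|v\|\le\varepsilon/T\}$, with $C$ independent of $T\geq1$. Hence $Z_\Phi\ge cT^{-2\lambda}V(\varepsilon)$ on this event. A change of measure and Eqs (21) and (22) give

$$\begin{aligned}E\Big[1_{\{\xi\le T\}}\int_{\|v\|>t\varepsilon}e^{\ell_\Phi}\varphi\,dw\Big]&=\int_{\|v\|>t\varepsilon}P_w(\xi\le T)\,\varphi\,dw\\&\le C\sum_{j\ge1}e^{-c(j-1)^2}\varphi\{|\Delta|\le jT\varepsilon,\ \|v\|>t\varepsilon\}\\&\le CT^rt^{2\lambda-r}V(\varepsilon).\end{aligned}$$

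The left side of Eq (10) is therefore at most $Ce^{-cT^2}+CT^{r+2\lambda}t^{2\lambda-r}$. Taking $T^2$ to be a large multiple of $1+\ln t$ proves Eq (10).

*Part 2.* Integrate Eq (10) against $2t\,dt$. The integral converges when $r>2\lambda+2$. By convexity of the Kullback divergence, the error of the predictive distribution is at most $E\int H(w)\pi_\Phi(dw)$, and Eq (4) completes the bound.

*Part 3.* Choose a zero of $b$ with all $u_i>0$. The coordinates of case (b) give $\varphi\{|\Delta|\le\varepsilon,\ \|v\|>\delta\}\ge c\varepsilon^r$ for some $\delta>0$. Choose $T$ with $P(\xi\le T)\ge1/2$, and apply Eq (20). **(End of Proof)**

### Proof of Theorem 4

Put $\varepsilon=n^{-1/2}$, $\ell(w)=\sum_i\ln(p_w(X_i)/q(X_i))$, $Z=\int e^\ell\varphi\,dw$ and $B_t=\{\|v\|\le t\varepsilon\}$. Note that $R_n\asymp V_\Phi(\varepsilon)/V(\varepsilon)$. Fix $\eta>0$. We make three estimates, valid for large $n$.

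First, $Ee^{\ell(w)}\le1$, so $E|\ell(w)|\le nH(w)+2\le C$ on $B_1$. Jensen's inequality gives

$$\ln\frac Z{V(\varepsilon)}\ge-\frac1{V(\varepsilon)}\int_{B_1}|\ell|\,\varphi\,dw.$$

By Markov's inequality, $Z\ge c_\eta V(\varepsilon)$ with probability at least $1-\eta$.

Second, Lemma 1 gives finitely many bounded functions whose mean vectors under $p_w$ and $q$ differ by at least $c\|v(w)\|$. Let $A$ be the event that their empirical mean vector is within $T\varepsilon$ of its mean under $q$. For large $T$ we have $P(A)\ge1-\eta$. As in Eq (21), $P_w(A)\le Ce^{-cn\|v\|^2/T^2}$. For integers $t\ge1$, Eq (3b) gives

$$E\Big[1_A\int_{W\setminus B_t}e^\ell\varphi\,dw\Big]\le CV(\varepsilon)\sum_{j\ge t}(j+1)^{2\lambda}e^{-cj^2/T^2}.$$

Third, Eq (4) gives $Ee^{2\ell(w)}\le(1+Ct^2/n)^n\le e^{Ct^2}$ on $B_t$. Thus, for $Q>0$,

$$E\int_{B_t}e^\ell1_{\{e^\ell>Q\}}\varphi\,dw\le Q^{-1}e^{Ct^2}V(t\varepsilon).$$

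Choose $T$, then $t$, then $Q$ sufficiently large, and put $B^*=\{w\in B_t:e^{\ell(w)}\le Q\}$. By Markov's inequality, with probability at least $1-5\eta$ we have

$$\xi\le T,\qquad Z\ge c_\eta V(\varepsilon),\qquad\pi(B^*)\ge1-\eta.$$

On this event, Eq (20) gives

$$\omega:=\frac{d\pi}{d\pi_\Phi}=e^{\ell-\ell_\Phi}\frac{Z_\Phi}Z\le C_\eta R_n\ \text{ on }B^*,\qquad\pi_\Phi(B_t)\le C_\eta/R_n.\tag{23}$$

The resampling weights are proportional to $\omega$, which has mean one under $\pi_\Phi$. Apply Jensen's inequality to the sum of the other $N-1$ weights. For every Borel set $B$,

$$\pi^{(N)}(B)\ge\int_B\frac{N\omega}{\omega+N-1}\,d\pi_\Phi\ge\int_{B\cap B^*}\Big(1-\frac\omega N\Big)d\pi.$$

On the event above, the total variation distance is therefore at most $\eta+C_\eta R_n/N$.

In the other direction, $\pi^{(N)}(B_t)\le N\pi_\Phi(B_t)\le C_\eta N/R_n$, whereas $\pi(B_t)\ge1-\eta$. The distance is thus at least $1-\eta-C_\eta N/R_n$. Letting $n\to\infty$ and then $\eta\to0$ proves both limits. Finally, $R_n=1$ if $\Phi$ is vicarious, and $R_n\to\infty$ otherwise, so the same two bounds prove the last assertion. **(End of Proof)**
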